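# GENERIC CLOSEDNESS IN SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A real Banach space has the Radon-Nikodým property if and only if, for each m, each of its closed convex sets has a closed image under a generic continuous linear map into $\mathbb R^m$. It suffices to test cones. In such spaces, for convex problems with finite-dimensional image space, a small linear perturbation replaces asymptotic compactness. It also follows that every infinite-dimensional space with this property has proximinal subspaces of every finite codimension. Without convexity, the number d of constraints matters. For scalar problems with closed bounded graph over $\ell_p$, and $(p,d)\ne(3,1)$, a generic linear perturbation of the objective always makes the Lagrangian attain its infimum for all multipliers at once if and only if $d(p-1)<2$.

**Key words:** Closed linear images, set-valued optimization, Radon-Nikodým property, variational principles, proximinal subspaces.

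**RESUMEN**

Un espacio de Banach real tiene la propiedad de Radon-Nikodým si y sólo si, para cada m, la imagen de cada convexo cerrado por una aplicación lineal continua genérica con valores en $\mathbb R^m$ es cerrada. Para problemas escalares con grafo cerrado y acotado sobre $\ell_p$, con d restricciones y $(p,d)\neq(3,1)$, una perturbación lineal genérica del objetivo garantiza que el lagrangiano alcance su ínfimo para todos los multiplicadores si y sólo si $d(p-1)<2$.

MSC: 49J53, 46B22, 90C48

## 1. INTRODUCTION AND NOTATION

Existence theorems, duality and multiplier rules often depend on the closedness of a linear image. Rodríguez-Marín and Alonso obtain it for the cone generated by the contingent epiderivative of a pseudoconvex map. They do not require a convex domain. Instead they assume a trivial intersection condition, and that the cone generated by the domain is closed and asymptotically compact. Such a cone is locally compact, which excludes the positive cone of $\ell_p$ and every solid cone in infinite dimension.

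In finite dimension no hypothesis is needed for typical convex data. Borwein-Moors (2009) show that a closed convex cone has a closed image under most linear maps, and Dinh-Pham (2020) extend this to closed convex sets. In Banach spaces the case of one functional and a bounded set is classical: Phelps (1974), Bourgain (1977), Stegall (1978). Those results do not cover maps into $\mathbb R^2$, where a whole circle of functionals must attain their suprema simultaneously. The parametric principles of Georgiev (2005) and Deville-Procházka (2009) treat families of problems, but their perturbations are nonlinear and depend on the parameter.

Our standing assumptions are as follows. X is a real Banach space, and Y, Z are finite-dimensional spaces ordered by convex cones $K_Y$, $K_Z$. The maps $F:M\to2^Y$ and $G:M\to2^Z$ have nonempty values on a nonempty set $M\subset X$. We put $H=F\times G$ and $K=K_Y\times K_Z$, and consider

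$$(1)\qquad \min F(x)\quad\text{subject to}\quad G(x)\cap(-K_Z)\ne\emptyset,\quad x\in M.$$

We ask when a small linear perturbation can take the place of asymptotic compactness, with and without convexity.

Sections 2 and 3 settle the convex case. Generic closedness of finite-dimensional images characterizes the Radon-Nikodým property (theorem 3.2). This also has a consequence in approximation theory. Read (2018) found a norm on $c_0$ with no proximinal subspace of codimension two, and Rmoutil (2017) showed that its norm attaining functionals contain no plane. Kadets-López-Martín-Werner (2020) extended the construction and asked whether every nonreflexive separable space has an equivalent norm with the latter property. Corollary 3.4 shows that $\ell_1$ has none. We know of no earlier answer.

Section 4 deals with bounded nonconvex data and d constraints. In $\ell_p$ the threshold is $d(p-1)<2$. In particular, in Hilbert space a generic perturbation of the objective works for one constraint and can fail for two. Two endpoint cases remain open: $(p,d)=(3,1)$, and $d(p-1)=2$ when the constraints may be perturbed too.

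We write $\mathcal L_m$ for the space of continuous linear maps from X to $\mathbb R^m$, extended to $X^{**}$ in the usual way. For $u,v\in\mathbb R^m$ and $f\in X^*$, we put $(uL)(x)=u\cdot Lx$ and $(f\otimes v)x=f(x)v$. The support function of a set D is $\sigma_D(f)=\sup_Df$, with $\sigma_\emptyset=-\infty$. For a unit vector v let

$$U_v=\{u\in\mathbb R^m:\ |u|=1,\ u\cdot v\ge1/2\}.$$

Finitely many of these caps cover the unit sphere, and v always runs over such a finite family.

The epigraph of H is $\mathrm{epi}(H)=\{(x,w):x\in M,\ w\in H(x)+K\}$. The contingent epiderivative $DH(x_0,w_0)$ is the single-valued map, if there is one, whose epigraph is the contingent cone $T(\mathrm{epi}(H);(x_0,w_0))$. See Jahn-Rauh (1997); we do not require its domain to be X.

**Definition 1.1.** a) A property holds for a *generic* point of a complete metric space if it holds on a residual set, that is, on a set containing a dense $G_\delta$.

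b) X has the *Radon-Nikodým property* (RNP) if each nonempty closed bounded convex subset has nonempty open slices of arbitrarily small diameter.

Reflexive spaces and separable dual spaces have the RNP, and it is an isomorphic invariant. We use three known theorems.

**(S)** (Stegall (1978).) Let X have the RNP, let B be a nonempty closed bounded convex subset, and let $h:B\to\mathbb R$ be bounded and continuous. There are $f\in X^*$ of arbitrarily small norm such that all maximizing sequences of $f+h$ converge to one point of B.

**(B)** (Bourgain and Stegall; see Bourgin (1983), section 3.5.) If X fails the RNP, it contains a nonempty closed bounded convex set on which only a meagre set of functionals attain their supremum.

**(BM)** (Banach-Mazur theorem; see Oxtoby (1957).) Let two players alternately choose the terms of a decreasing sequence of nonempty open sets in a complete metric space. A set is residual if the second player has a strategy forcing the intersection to be contained in it.

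## 2. BOUNDED CONVEX SETS AND THEIR SLICES

In this section X has the RNP, B is a nonempty closed bounded convex subset, and $\tilde B$ is its weak\* closure in $X^{**}$. Thus $L(\tilde B)=\mathrm{cl}\,L(B)$ for $L\in\mathcal L_m$.

The idea of describing missing limit points by weak\* compact convex sets at positive distance from B comes from Ghoussoub-Maurey (1986). Our first observation is that one perturbation removes such a set from a whole cap of faces.

**Proposition 2.1.** Let $D\subset\tilde B$ be convex and weak\* compact, with $\mathrm{dist}(D,B)>0$. Then

$$N(D)=\{L\in\mathcal L_m:\ \sigma_D(uL)=\sigma_B(uL)\text{ for some unit vector }u\}$$

is closed and nowhere dense.

**Proof.** We may assume $D\neq\emptyset$. It suffices to treat the set defined with u restricted to one cap $U_v$. This set is closed by compactness of the cap.

Let $2c=\mathrm{dist}(D,B)$, and fix L and $\delta>0$. Since $L(B)$ is totally bounded, there is a finite set $B_0\subset B$ with

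$$\sigma_{B_0}(uL)>\sigma_B(uL)-\delta c/2\qquad(|u|=1).$$

The weak\* compact convex sets $\mathrm{conv}\,B_0$ and $D+cB_{X^{**}}$ are disjoint. Hence some $f\in X^*$ of norm one satisfies $\min_{B_0}f\ge\sigma_D(f)+c$. Put $L'=L+\delta f\otimes v$. For $u\in U_v$,

$$\begin{aligned}\sigma_B(uL')&>\sigma_B(uL)-\delta c/2+\delta(u\cdot v)(\sigma_D(f)+c)\\&\ge\sigma_D(uL)+\delta(u\cdot v)\sigma_D(f)\ \ge\ \sigma_D(uL').\end{aligned}$$

So $L'$ lies outside the set, and $\|L'-L\|=\delta$. □

**Proposition 2.2.** Let $D\subset\tilde B$ be nonempty, convex and weak\* compact, and let $\varepsilon>0$. There are $f\in X^*$, $\alpha<\sigma_D(f)$, $\eta>0$ and $b\in B$ such that

$$x\in B,\quad\mathrm{dist}(x,D\cap\{f>\alpha\})<\eta\quad\Longrightarrow\quad\|x-b\|\le\varepsilon.$$

**Proof.** Let $\rho(x)=\mathrm{dist}(x,D)$. By (S) there is f with $\|f\|\le1$ such that all maximizing sequences of $f-\rho$ on B converge to a point b. Let $\mu$ be the maximum. Since $f(x)\le\sigma_D(f)+\rho(x)$, we have $\mu\le\sigma_D(f)$.

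Choose $\eta>0$ so that $x\in B$ and $f(x)-\rho(x)>\mu-3\eta$ imply $\|x-b\|\le\varepsilon$. Put $\alpha=\mu-\eta$. If x is at distance less than $\eta$ from $D\cap\{f>\alpha\}$, then $f(x)>\alpha-\eta$ and $\rho(x)<\eta$. This gives the conclusion. □

For each integer $k\ge1$ we define a decreasing transfinite family, starting from $D^k_0=\tilde B$. If $D^k_\xi\ne\emptyset$, we apply proposition 2.2 to it with $\varepsilon=1/k$ and put $D^k_{\xi+1}=D^k_\xi\cap\{f\le\alpha\}$. At limit ordinals we take intersections. Each successor step removes a point, so the family reaches the empty set.

Let I be the set of pairs $i=(k,\xi)$ with $D^k_\xi\neq\emptyset$. Write $D_i=D^k_\xi$ and $D_i'=D^k_{\xi+1}$, and let $f_i,\alpha_i,\eta_i,b_i$ be the objects chosen at that step. For $i=(k,\xi)\in I$, $j\in\mathbb N$ and $g\in X^*\setminus\{0\}$, put

$$D(i,j,g)=\{w\in D_i:\ f_i(w)\ge\alpha_i+1/j,\ \ g(w-b_i)\ge2\|g\|/k\}.$$

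This set is convex and weak\* compact. Its distance from B is at least $\min(\eta_i,1/k)$. Indeed, a point $x\in B$ closer than this to some w in the set would satisfy $\|x-b_i\|\le1/k$. Then $\|w-b_i\|<2/k$, which is impossible. Proposition 2.1 therefore applies to each $D(i,j,g)$.

There may be uncountably many of these sets, but countably many will suffice for each operator. For $g\in X^*$ let

$$I(g)=\{i\in I:\ \sigma_{D_i'}(g)<\sigma_{D_i}(g)\}.$$

This set is countable, because for fixed k the open intervals $(\sigma_{D_i'}(g),\sigma_{D_i}(g))$ are disjoint. For $\Gamma\subset X^*$ let $I(\Gamma)=\bigcup_{g\in\Gamma}I(g)$.

**Definition 2.3.** A countable $\mathbb Q$-linear subspace $\Gamma$ of $X^*$ is *saturated* if, for all $i,i'\in I(\Gamma)$, it contains some g with $\|g\|\le1$ and $g(b_i-b_{i'})=\|b_i-b_{i'}\|$. Its *exceptional sets* are the countably many sets $N(D(i,j,g))$ with $i\in I(\Gamma)$, $j\in\mathbb N$ and $g\in\Gamma\setminus\{0\}$.

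Every countable subset of $X^*$ lies in a saturated subspace: add the required functionals and take rational spans, countably many times. The union of an increasing sequence of saturated subspaces is saturated, and each of its exceptional sets is exceptional for some term of the sequence.

**Proposition 2.4.** Let $\Gamma$ be saturated. Suppose that the coordinates of $L\in\mathcal L_m$ lie in the norm closure of $\Gamma$, and that L belongs to no exceptional set of $\Gamma$. Then $L(B)$ is closed.

**Proof.** By convexity, $L(B)$ contains the interior of its closure. Let y be a boundary point of that closure, and choose a unit vector u with $u\cdot y=\sigma_B(uL)$. Choose $x^{**}\in\tilde B$ with $Lx^{**}=y$, and put

$$P=\{w\in\tilde B:\ g(w)=g(x^{**})\text{ for all }g\in\Gamma\}.$$

The set P is weak\* compact, and $L=y$ on P.

Fix k. By compactness, the first ordinal at which the family $(D^k_\xi)$ misses P is a successor. So there is $i=(k,\xi)$ with $P\cap D_i\ne\emptyset$ and $P\cap D_i'=\emptyset$.

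We claim that $i\in I(\Gamma)$. This is clear if $D_i'=\emptyset$. Otherwise compactness gives $g_1,\dots,g_n\in\Gamma$ such that $(g_1,\dots,g_n)(x^{**})$ lies outside the compact convex set $(g_1,\dots,g_n)(D_i')$. Strict separation with rational coefficients gives $g\in\Gamma$ with

$$\sigma_{D_i'}(g)<g(x^{**})\le\sigma_{D_i}(g).$$

The last inequality holds because P meets $D_i$. This proves the claim.

Take $w\in P\cap D_i$. As $w\notin D_i'$, we have $f_i(w)\ge\alpha_i+1/j$ for some j. Also $(uL)(w)=\sigma_B(uL)$. Since L avoids the exceptional sets, w lies in no $D(i,j,g)$ with $g\in\Gamma\setminus\{0\}$. Writing $b^k=b_i$, we obtain

$$(2)\qquad |g(x^{**}-b^k)|\le2\|g\|/k\qquad(g\in\Gamma).$$

Saturation and (2) give $\|b^k-b^l\|\le2/k+2/l$. So $(b^k)$ converges to some $b\in B$. By (2), $b\in P$, and therefore $Lb=y$. □

**Theorem 2.5.** For generic $L\in\mathcal L_m$, the set $L(B)$ is compact.

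**Proof.** We describe a strategy for the second player in (BM). Let $V_n$ be the n-th move of the first player. Choose $L_n\in V_n$, and a saturated $\Gamma_n$ containing the coordinates of $L_n$ and the previously chosen subspaces. List its exceptional sets as $N_{n,1},N_{n,2},\dots$, adding empty sets if necessary. They are closed and nowhere dense by proposition 2.1. Answer with a nonempty open subset of $V_n$ that lies within distance $1/n$ of $L_n$ and misses $N_{r,s}$ for all $r,s\le n$.

An operator L in the intersection of all moves is the limit of $(L_n)$. It satisfies the hypotheses of proposition 2.4 with $\Gamma=\bigcup_n\Gamma_n$. □

## 3. A NECESSARY AND SUFFICIENT CONDITION FOR GENERIC CLOSEDNESS

We first remove boundedness. For a cone, the second alternative below says that $\|x\|\le a|Lx|$ on the cone, a uniform version of the usual kernel condition.

**Proposition 3.1.** Let C be a nonempty subset of any Banach space X. For generic $L\in\mathcal L_m$, either $\mathrm{conv}\,L(C)=\mathbb R^m$, or there is $a>0$ with $\|x\|\le a(1+|Lx|)$ for all $x\in C$.

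**Proof.** The sets

$$A_{n,v}=\{L:\ \sigma_C(uL)\le n\text{ for some }u\in U_v\}$$

are closed, since $\sigma_C$ is lower semicontinuous. A generic L lies on the boundary of none of them.

If L belongs to none, then no nonzero linear functional is bounded above on $L(C)$. Hence $\mathrm{conv}\,L(C)=\mathbb R^m$.

Otherwise some $A_{n,v}$ contains a closed ball with center L and radius $r>0$. Given $x\in C$, choose f with $\|f\|\le r$ and $f(x)=r\|x\|$. Since $L+f\otimes v\in A_{n,v}$, there is $u\in U_v$ with $u\cdot Lx+(u\cdot v)r\|x\|\le n$. Thus $r\|x\|/2\le n+|Lx|$. □

**Theorem 3.2.** For a real Banach space X the following are equivalent.

a) X has the RNP.

b) For every m and every closed convex set $C\subset X$, the set $L(C)$ is closed for generic $L\in\mathcal L_m$.

c) For some $m\ge1$, the conclusion of b) holds for all closed bounded convex sets.

d) For some $m\ge2$, the conclusion of b) holds for all closed convex cones.

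**Proof.** Assume a). By theorem 2.5, a generic L makes all the sets $L(C\cap nB_X)$ closed, and it also satisfies the alternative of proposition 3.1. In the first case $L(C)=\mathbb R^m$. In the second, if $x_k\in C$ and $Lx_k\to y$, then $(x_k)$ is bounded. So y belongs to some $L(C\cap nB_X)$. This proves b), which implies c) and d).

Now suppose that X fails the RNP, and take the set B given by (B). If $L(B)$ is closed, the first coordinate of L attains its supremum on B. Such L form a meagre set, so c) fails.

For d), write $X=X_0\oplus\mathbb Rx_0$. The hyperplane $X_0$ also fails the RNP. Choose $B\subset X_0$ by (B), and let C be the cone generated by $x_0+B$, which is closed and convex. Consider the nonempty open set of maps $L=(f,g,L')$ with $f,g\in X^*$, $L'\in\mathcal L_{m-2}$ and $\inf_{x_0+B}f>0$. Put

$$s=\sup_{x_0+B}g/f,\qquad h=(g-sf)|_{X_0}.$$

Then $(g-sf)(x_0)=-\sigma_B(h)$, so g can be recovered continuously from $(f,h,s)$. Hence $L\mapsto(f,h,s,L')$ is a homeomorphism onto a product in which h ranges over all of $X_0^*$.

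If $L(C)$ is closed, its section with first coordinate 1 is compact. Then the supremum s is attained, and h attains its supremum on B. This happens only on a meagre part of our open set, so d) fails. □

We now return to problem (1), and identify $Y\times Z$ with $\mathbb R^m$.

**Corollary 3.3.** Let X have the RNP.

a) If $\mathrm{epi}(H)$ is closed and convex, then $(H+L)(M)+K$ is closed for generic L.

b) Suppose in a) that $Y=\mathbb R$ and $K_Y=\mathbb R_+$, and write such a generic map as $L=(f,A)$. For every $b\in Z$ at which

$$\phi(b)=\inf\{y+f(x):\ x\in M,\ y\in F(x),\ (G(x)+Ax)\cap(b-K_Z)\ne\emptyset\}$$

is finite, the infimum is attained, and

$$\phi(b)=\sup_{v\in K_Z^*}\ \inf\{y+f(x)+v(z+Ax-b):\ x\in M,\ y\in F(x),\ z\in G(x)\},$$

where $K_Z^*$ is the dual cone.

c) Let H be arbitrary. If $T(\mathrm{epi}(H);(x_0,w_0))$ is convex and $DH(x_0,w_0)$ exists, then for generic L the cone

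$$\{DH(x_0,w_0)(x)+Lx:\ x\in\mathrm{Dom}\,DH(x_0,w_0)\}+K$$

is closed.

**Proof.** Let $C\subset X\times\mathbb R^m$ be closed and convex. Let $\mathcal R$ be the set of L for which $\{Lx+w:(x,w)\in C\}$ is closed. The space $X\times\mathbb R^m$ has the RNP. By theorem 3.2, the map $(x,w)\mapsto Lx+Sw$ has closed image on C for generic $(L,S)$. For invertible S this means $S^{-1}L\in\mathcal R$.

The map $(L,S)\mapsto(S^{-1}L,S)$ is a homeomorphism of $\mathcal L_m\times GL_m$. So $\mathcal R\times GL_m$ is residual there, and $\mathcal R$ is residual by the Kuratowski-Ulam theorem. Taking for C the epigraph or its contingent cone gives a) and c).

In b), the closed convex set in a) is the epigraph of $\phi$, so finite values are attained. The function $\phi$ is convex and lower semicontinuous, and it is proper if it takes a finite value. The formula is then the identity $\phi=\phi^{**}$, in which functionals outside $K_Z^*$ contribute $-\infty$. □

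A subspace is *proximinal* if every point of X has a nearest point in it.

**Corollary 3.4.** Let X be infinite-dimensional with the RNP, endowed with any equivalent norm, and let $m\geq1$. For generic $L\in\mathcal L_m$, the kernel of L is a proximinal subspace of codimension m, and $\{uL:u\in\mathbb R^m\}$ is an m-dimensional space of norm attaining functionals.

**Proof.** A generic L is onto and has $L(B_X)$ compact, so each $uL$ attains its norm. If $r=\mathrm{dist}(x,\ker L)>0$, then $Lx\in\mathrm{cl}\,L(rB_X)=L(rB_X)$. Thus $Lx=Lx'$ with $\|x'\|\le r$, and $x-x'$ is a nearest point. □

**Example 3.5.** Let C be the positive cone of $\ell_1$, which is not asymptotically compact, and let $Lx=(\sum x_n,\sum x_n/n)$. Although $C\cap\ker L=\{0\}$, the image

$$L(C)=\{(0,0)\}\cup\{(a,b):0<b\le a\}$$

is not closed. By theorem 3.2 such maps form a meagre set.

For the positive cone of $L_1[0,1]$ the situation is reversed on the open set of maps $L=(f,g)$ with $\operatorname{ess\,inf}f>0$. There closedness forces $g/f$ to equal its essential supremum on a set of positive measure. The functions that do so on a set of measure at least $1/n$ form a closed nowhere dense subset of $L_\infty$. So in this open set the maps with closed image are meagre.

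## 4. NONCONVEX DOMAINS AND THE NUMBER OF CONSTRAINTS

Let $d\ge1$, and let E be a nonempty bounded subset of $\mathbb R^d\times\mathbb R\times X$, with points $\zeta=(\tau,c,x)$. For $t\in\mathbb R^d$ and $f\in X^*$ put

$$\psi_{t,f}(\zeta)=t\cdot\tau+c+f(x).$$

For problem (1) with $Y=\mathbb R$ and $Z=\mathbb R^d$, take $E=\{(-z,-y,x):x\in M,\ y\in F(x),\ z\in G(x)\}$. Maximizing $\psi_{t,f}$ then means minimizing the Lagrangian of the objective $F-f$ with multiplier t. We look for one f that works for every t.

**Definition 4.1.** Let $1\le p<\infty$. A dual space $X=W^*$ satisfies $(A_p)$ if there is $\kappa>0$ such that

$$\lim\|x_n\|^p\ge\|x\|^p+\kappa\lim\|x_n-x\|^p$$

whenever $(x_n)$ is bounded, limits are taken along a free ultrafilter, and x is the weak\* limit.

This is a form of weak\* asymptotic uniform convexity of power type p. It holds, with equality and $\kappa=1$, in $\ell_p$, and in every Hilbert space for $p=2$.

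The next proof selects a functional by almost maximizing a norm, an idea going back to Edelstein (1966). Here the norm is that of an integral over all parameters.

**Proposition 4.2.** Let X satisfy $(A_p)$, with $d(p-1)<2$, and let $N,\varepsilon,\delta>0$. There is f with $\|f\|<\delta$ such that no $\psi_{t,f}$ with $|t|\le N$ has a maximizing sequence in E whose X-components are $\varepsilon$-separated.

**Proof.** Let $Q\subset\mathbb R^d$ be the ball about 0 of radius $N+1+\sup_E|\tau|$. Let $a=1+\mathrm{vol}(Q)\sup_E\|x\|$, and fix $\lambda>0$ with $\lambda pa^{p-1}<\delta$. For a measurable map $s=(\tau,c,x):Q\to E$ with finitely many values, put

$$\bar x(s)=\int_Qx(w)\,dw,\qquad J(s)=\int_Q\Big(w\cdot\tau(w)-\tfrac12|\tau(w)|^2+c(w)\Big)dw+\lambda\|\bar x(s)\|^p.$$

The functional J is bounded. Let $\omega$ be the volume of a ball of radius $\rho$ in $\mathbb R^d$. Since $dp<d+2$, we can fix $\rho\in(0,1)$ so that

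$$\gamma=\lambda\kappa(\omega\varepsilon/2)^p-\omega\rho^2/2>0.$$

Choose $s_0$ with $J(s_0)>\sup J-\gamma/2$.

For $g\in W$ with $\|g\|\le1$ and $r=g(\bar x(s_0))\ge0$, convexity gives $\|y\|^p\ge r^p+pr^{p-1}(g(y)-r)$ for all y. Here $r^0=1$. Taking r close to $\|\bar x(s_0)\|$, we obtain $f=\lambda pr^{p-1}g\in W$ and $\beta\in\mathbb R$ such that $\|f\|<\delta$ and

$$(3)\qquad f+\beta\le\lambda\|\cdot\|^p,\qquad f(\bar x(s_0))+\beta>\lambda\|\bar x(s_0)\|^p-\gamma/2.$$

Suppose that, for some $|t|\le N$, the function $\psi_{t,f}$ has a maximizing sequence $\zeta_n=(\tau_n,c_n,x_n)$ with $(x_n)$ $\varepsilon$-separated. Take limits along a free ultrafilter. Let $\tau_\infty=\lim\tau_n$, and let $x_\infty$ be the weak\* limit of $(x_n)$. At most one $x_n$ is at distance less than $\varepsilon/2$ from $x_\infty$, so $\lim\|x_n-x_\infty\|\ge\varepsilon/2$.

Let $R\subset Q$ be the ball with center $t+\tau_\infty$ and radius $\rho$. Define $s_n=\zeta_n$ on R and $s_n=s_0$ elsewhere. Put

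$$h(w,\zeta)=w\cdot\tau-\tfrac12|\tau|^2+c+f(x)=\psi_{t,f}(\zeta)+\tfrac12|w-t|^2-\tfrac12|w-t-\tau|^2.$$

Since $(\zeta_n)$ is maximizing, the last expression shows that

$$\lim\int_Qh(w,s_n(w))\,dw\ge\int_Qh(w,s_0(w))\,dw-\omega\rho^2/2.$$

The vector $\bar x(s_n)$ is $\omega x_n$ plus a fixed vector. By $(A_p)$, (3) and the weak\* continuity of f,

$$\lim\lambda\|\bar x(s_n)\|^p\ge\lim f(\bar x(s_n))+\beta+\lambda\kappa(\omega\varepsilon/2)^p.$$

Combining these two estimates with the second inequality in (3) gives

$$\lim J(s_n)\ge\int_Qh(w,s_0(w))\,dw+\beta+\gamma>J(s_0)+\gamma/2>\sup J,$$

a contradiction. □

**Theorem 4.3.** Let X satisfy $(A_p)$, with $d(p-1)<2$.

a) Let E be closed and bounded. For generic $f\in X^*$, and for all $t\in\mathbb R^d$ simultaneously, every maximizing sequence of $\psi_{t,f}$ in E has a convergent subsequence. In particular all these suprema are attained.

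b) If $M\subset X$ is closed and bounded, then $\mathrm{conv}\,L(M)$ is compact for generic $L\in\mathcal L_{d+1}$.

**Proof.** a) Consider the slices $\{\zeta\in E:\psi_{t,f}(\zeta)>\sup_E\psi_{t,f}-\eta\}$, $\eta>0$. Let $\nu(t,f)$ be the infimum of those r for which the X-components of some slice are covered by finitely many balls of radius r. Since E is bounded, $\nu$ is upper semicontinuous. If $\nu(t,f)>\varepsilon$, we can choose inductively a maximizing sequence with $\varepsilon$-separated X-components.

Therefore the set

$$\{f:\ \nu(t,f)<2\varepsilon\text{ for all }|t|\le N\}$$

is open. It is dense by proposition 4.2: to work near a given $f_0$, replace the coordinate c by $c+f_0(x)$. Intersecting countably many such sets, we get $\nu(\cdot,f)=0$ for generic f. All maximizing sequences are then totally bounded.

b) Define $\nu(g)$ for $g\in X^*$ in the same way, using slices of M. The set of L with $\nu(uL)<2\varepsilon$ for all $u\in U_v$ is open. To see that it is dense, choose orthonormal coordinates with v as last basis vector, and write $L=(T,g)$. Each $u\in U_v$ is a positive multiple of some $(t,1)$ with $|t|\le2$. Proposition 4.2, applied to $\{(Tx,g(x),x):x\in M\}$, gives maps $L+f\otimes v$ in the set with f arbitrarily small.

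So for generic L we have $\nu(uL)=0$ for all unit vectors u. An extreme point y of the compact set $\mathrm{conv}(\mathrm{cl}\,L(M))$ is a limit of points $Lx_n$ with $x_n\in M$. If u is a unit outer normal at y, then $(x_n)$ maximizes $uL$, so it has a convergent subsequence. Hence $y\in L(M)$, and Minkowski's theorem finishes the proof. □

We now show that the exponent is sharp. Let $1<p<\infty$ and $1/p+1/q=1$. Let $(e_n)$ be the unit basis of $\ell_p$, write $f_n=f(e_n)$ for $f\in\ell_q$, and put $Q=[0,1]^d$. Fix a sequence $(\tau_n)$ dense in Q.

**Proposition 4.4.** Let $0=\varphi_0\le\varphi_1\le\cdots$ be finite convex functions on $\ell_q$, with $\varphi_n$ depending only on the first n coordinates. Suppose that $\varphi=\lim\varphi_n$ is bounded on the ball of radius 2. There is a closed bounded set $E\subset\mathbb R^d\times\mathbb R\times\ell_p$ with the following property. If $t\in Q$, $\|f\|\le1$ and $\psi_{t,f}$ attains its supremum on E, then for some n

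$$(4)\qquad\tfrac12|t-\tau_n|^2\le f_n+\varphi_{n-1}(f)-\varphi(f).$$

**Proof.** Let b bound $\varphi$ on the ball of radius 2. Let $S_n$ be the compact set of pairs $(y,\beta)$ such that

$$y\in\mathrm{span}\{e_1,\dots,e_n\},\quad\|y\|\le b,\quad|\beta|\le2b,\quad f(y)+\beta\le\varphi_n(f)\ \text{ for all }f.$$

Subgradients of $\varphi_n$ at points of the unit ball have norm at most b. Hence $\max_{S_n}(f(y)+\beta)=\varphi_n(f)$ for $\|f\|\le1$. Put

$$E_n=\{(\tau_n,\ \beta-\tfrac12|\tau_n|^2,\ y+e_n):\ (y,\beta)\in S_{n-1}\},\qquad E=\bigcup_{n\ge1}E_n.$$

The set E is bounded. On $E_n$ the n-th coordinate of the $\ell_p$-component equals 1, so a convergent sequence meets only finitely many of the compact sets $E_n$. Thus E is closed. Finally,

$$\max_{E_n}\psi_{t,f}=\tfrac12|t|^2-\tfrac12|t-\tau_n|^2+f_n+\varphi_{n-1}(f).$$

Along a subsequence with $\tau_n\to t$ these numbers tend to $\frac12|t|^2+\varphi(f)$. If the supremum is attained in $E_n$, it is at least this limit, which is (4). □

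**Theorem 4.5.** a) Let $d\ge2$ and $d(p-1)\ge2$. There is a closed bounded set $E\subset\mathbb R^d\times\mathbb R\times\ell_p$ such that, for every f with $\|f\|\le1$, some $\psi_{t,f}$ with $t\in Q$ does not attain its supremum on E.

b) Let $d\ge1$ and $d(p-1)>2$. There is a closed bounded set E with the same property for all sufficiently small f. Moreover, $\mathrm{conv}\,L(E)$ is not closed for any continuous linear map $L:\mathbb R^d\times\mathbb R\times\ell_p\to\mathbb R^{d+1}$ sufficiently close to the projection $(\tau,c,x)\mapsto(\tau,c)$.

**Proof.** a) Put $k=d/2$, so that $k\ge1$ and $q\le k+1$. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and fix $a>0$ with $2^k\omega_da<1$. Starting from $\varphi_0=0$, define

$$\varphi_n(f)=\min\Big\{s\ge\varphi_{n-1}(f):\ \sum_{j\le n}\big(f_j+\varphi_{j-1}(f)-s\big)_+^k\le a\Big\}.$$

The two inequalities describe the epigraph of $\varphi_n$. Since $k\ge1$, induction shows that this epigraph is convex.

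To bound these functions, fix f, omit it from the notation, and put

$$\Theta_n(s)=\sum_{j\le n}(f_j+\varphi_{j-1}-s)_+^{k+1}.$$

By minimality, $\Theta_n'(s)\le-(k+1)a$ for $\varphi_{n-1}\le s<\varphi_n$. Also $\Theta_n(\varphi_{n-1})=\Theta_{n-1}(\varphi_{n-1})+(f_n)_+^{k+1}$. Hence

$$(k+1)a(\varphi_n-\varphi_{n-1})\le\Theta_{n-1}(\varphi_{n-1})-\Theta_n(\varphi_n)+|f_n|^{k+1}.$$

Summing and using $q\le k+1$, we get $(k+1)a\,\varphi(f)\le\|f\|_q^{k+1}$. So proposition 4.4 applies.

Since $\varphi\ge\varphi_n$ for every n, the definition gives $\sum_n(f_n+\varphi_{n-1}-\varphi)_+^k\le a$. The balls described by (4) therefore have total volume at most $2^k\omega_da<1$. They do not cover Q.

b) Now $q<1+d/2$. Apply proposition 4.4 with $\varphi_n(f)=\sum_{j\le n}|f_j|^q$. For $A:\ell_p\to\mathbb R^{d+1}$ of small norm put $f^t=(t,1)A$, so that $\|f^t\|\le1$ for $t\in Q$. We show that some $\psi_{t,f^t}$ with $t\in Q$ does not attain its supremum. Below, $c_1,c_2,\dots$ are positive constants depending only on d and q.

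Let $r_n=|Ae_n|$ and $R_n=\sum_{j\ge n}r_j^q$. Then $R_1\le c_1\|A\|^q$, and $|f_n^t|\le c_2r_n$ on Q. Let $T_n$ be the set of $t\in Q$ satisfying (4) with $f=f^t$, that is,

$$\tfrac12|t-\tau_n|^2+\sum_{j\ge n}|f_j^t|^q\le f_n^t.$$

Its volume is at most $c_3r_n^{d/2}$, so indices with $r_n=0$ may be ignored. Divide the others into the finite sets $I_i=\{n:\ r_n>0,\ 2^{-i-1}<R_n\le2^{-i}\}$. These are empty for $i<i_0$, where $i_0\to\infty$ as $\|A\|\to0$.

Suppose $I_i\neq\emptyset$, and let $n(i)=\max I_i$. The seminorm

$$u\mapsto\Big(\sum_{j\ge n(i)}|u\cdot Ae_j|^q\Big)^{1/q}$$

is at least $c_42^{-i/q}$ at some coordinate vector. By the Hahn-Banach theorem it dominates $c_42^{-i/q}|u\cdot v_i|$ for some unit vector $v_i$. The slab

$$P_i=\{t\in Q:\ |(t,1)\cdot v_i|\le i^{-2}\}$$

has volume at most $c_5i^{-2}$.

If $n\in I_i$ and $T_n\not\subset P_i$, the inequality defining $T_n$ gives $r_n\ge\theta_i=c_62^{-i}i^{-2q}$. Let $k=\min(d/2,q)$. We may assume that all $r_n\le1$. Since $\sum_{n\in I_i}r_n^q\le2^{-i}$, the sum of $r_n^{d/2}$ over these n is at most $2^{-i}\theta_i^{k-q}$. Therefore

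$$\mathrm{vol}\Big(\bigcup_nT_n\Big)\le c_7\sum_{i\ge i_0}\Big(i^{-2}+i^{2q(q-k)}\,2^{-i(1+k-q)}\Big).$$

As $1+k-q>0$, this is less than 1 when $\|A\|$ is small. Any $t\in Q$ outside the union has the required property.

Taking $Ax=(0,f(x))$ proves the first assertion. A map L close to the projection has the form $L(\tau,c,x)=S((\tau,c)+Ax)$, with S invertible and A small. If $\mathrm{conv}\,L(E)$ were closed, it would be compact, and every linear functional would attain its supremum on $L(E)$. Then every $\psi_{t,f^t}$ would attain its supremum on E, which we have excluded. □

Thus, apart from the undecided pair $(p,d)=(3,1)$, the conclusion of theorem 4.3 a) holds for all closed bounded sets over $\ell_p$ exactly when $d(p-1)<2$. The conclusion of theorem 4.3 b) fails in $\ell_p$ when $d(p-1)>2$.

**Example 4.6.** Consider problem (1) in $X=\ell_2$, with scalar objective and with the graph of $F\times G$ closed and bounded. If there is one constraint, theorem 4.3 gives arbitrarily small linear perturbations of F for which the Lagrangian attains its infimum for every multiplier.

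For two constraints, take the set E of theorem 4.5 a) with $p=d=2$, and let M be its projection onto $\ell_2$. Each $x\in M$ has a last nonzero coordinate, with index $n(x)$. Let $K_Z=\mathbb R^2_+$ and

$$G(x)=\{-\tau_{n(x)}\},\qquad F(x)=\{-c:\ (\tau_{n(x)},c,x)\in E\}.$$

The graph of $F\times G$ is closed and bounded. For every linear perturbation of F of norm at most one, there is a multiplier in $[0,1]^2$ for which the Lagrangian has no minimizer.

## REFERENCES

BORWEIN, J.M. and W.B. MOORS (2009): "Stability of closedness of convex cones under linear mappings", **Journal of Convex Analysis**, 16, 699-705.

BOURGAIN, J. (1977): "On dentability and the Bishop-Phelps property", **Israel Journal of Mathematics**, 28, 265-271.

BOURGIN, R.D. (1983): "Geometric aspects of convex sets with the Radon-Nikodým property", Lecture Notes in Mathematics 993, Springer, Berlin.

DEVILLE, R. and A. PROCHÁZKA (2009): "A parametric variational principle and residuality", **Journal of Functional Analysis**, 256, 3568-3587.

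DINH, S.T. and T.S. PHAM (2020): "Stability of closedness of closed convex sets under linear mappings", arXiv:2001.07896.

EDELSTEIN, M. (1966): "Farthest points of sets in uniformly convex Banach spaces", **Israel Journal of Mathematics**, 4, 171-176.

GEORGIEV, P.G. (2005): "Parametric Borwein-Preiss variational principle and applications", **Proceedings of the American Mathematical Society**, 133, 3211-3225.

GHOUSSOUB, N. and B. MAUREY (1986): "$H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets", **Memoirs of the American Mathematical Society**, 349.

JAHN, J. and R. RAUH (1997): "Contingent epiderivatives and set-valued optimization", **Mathematical Methods of Operations Research**, 46, 193-211.

KADETS, V., G. LÓPEZ, M. MARTÍN and D. WERNER (2020): "Equivalent norms with an extremely nonlineable set of norm attaining functionals", **Journal of the Institute of Mathematics of Jussieu**, 19, 259-279.

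OXTOBY, J.C. (1957): "The Banach-Mazur game and Banach category theorem", **Annals of Mathematics Studies**, 39, 159-163.

PHELPS, R.R. (1974): "Dentability and extreme points in Banach spaces", **Journal of Functional Analysis**, 17, 78-90.

READ, C.J. (2018): "Banach spaces with no proximinal subspaces of codimension 2", **Israel Journal of Mathematics**, 223, 493-504.

RMOUTIL, M. (2017): "Norm-attaining functionals need not contain 2-dimensional subspaces", **Journal of Functional Analysis**, 272, 918-928.

RODRÍGUEZ-MARÍN, L. and M. ALONSO: "Pseudoconvexity in set-valued optimization".

STEGALL, C. (1978): "Optimization of functions on certain subsets of Banach spaces", **Mathematische Annalen**, 236, 171-176.
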